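# Cyclic Stochastic Approximation under Coupled Constraints: Convergence, Optimal Rates, and Asymptotic Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic stochastic approximation (SA) changes one part of the parameter vector at a time. When a constraint couples the parts, such a method can stall far from the solution. We show that this obstruction has essentially no statistical cost. In the algorithm studied here, each agent takes a random step along its own coordinate and bounces off the ends of its currently feasible interval. Every iterate is feasible, and no projections, multipliers, or messages are used.

On every convex body, the iterates follow the Euclidean projected ODE with probability one. They attain the optimal $O(\log n)$ cumulative error for strongly convex losses and strongly monotone root-finding problems, and the optimal mean squared errors $n^{-1/2}$ and $n^{-2/3}$ in gradient-free optimization. Under standard regularity conditions, a batched version is asymptotically normal with the local minimax covariance of the centralized problem. It needs only polylogarithmically many moves per measurement.

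## 1 Introduction

### 1.1 Motivation

Let $K\subset\mathbb R^p$ be a convex body, and let $g:K\to\mathbb R^p$ be observable only with noise. We seek $\theta^*\in K$ such that
$$\langle g(\theta^*),x-\theta^*\rangle\ge0\quad\text{for all }x\in K.\tag{1}$$
If $g=\nabla L$, this is the first-order condition for minimizing a loss $L$ over $K$. Each coordinate belongs to an agent, and the agents take turns. Agent $j$ can measure $g_j$ and knows the interval in which its coordinate may move while the others stay fixed. An agent owning several coordinates treats them in turn.

Hernández Cuevas (2017) studied the convergence, asymptotic normality, and relative efficiency of cyclic SA without constraints. The introduction to that dissertation shows why constraints are difficult: cyclic minimization of a linear function over a triangle can stop at the wrong vertex. Its last chapter asks for a constrained version and for finite-time bounds. Projecting the whole vector onto $K$ would restore convergence, but it moves all coordinates at once. We ask whether a method that remains cyclic and feasible can match the projected one.

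### 1.2 Literature Review

The ODE method for projected SA is due to Kushner and Clark (1978). Duchi and Ruan (2021) found the local asymptotic minimax covariance for constrained stochastic optimization. Davis et al. (2024) showed that averaged projected SA attains it, and also treated variational inequalities.

Coordinate methods usually require $K$ to be a product set (Tseng 2001; Xu and Yin 2015). Linear coupling can be handled by moving several coordinates jointly (Tseng and Yun 2009; Necoara and Patrascu 2014). Among multi-agent methods, Tatarenko and Kamgarpour (2024) obtain mean squared error $O(n^{-4/7})$ from exact payoff evaluations, using linear constraints, a dual variable, and iterates that may be infeasible. Sachs et al. (2024) maintain feasibility through limited communication, for a class of games with interior equilibria.

Our step rule is adapted from sampling. It is a one-dimensional zig-zag process observed at a Poisson time. Bierkens et al. (2019) showed that zig-zag processes keep their exact invariant law when gradients are replaced by unbiased estimates. Versions with boundaries, coordinate moves, and annealing appear in Bierkens et al. (2018), Wu and Robert (2020), and Monmarché (2016). Laddha and Vempala (2021) and Narayanan and Srivastava (2022) proved polynomial mixing of coordinate hit-and-run. These results do not give the statistical rates sought here, and for a non-gradient field there is no Gibbs law to sample.

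We use instead the entropy-production method of Guo et al. (1988) and exponential estimates in the style of Kipnis et al. (1989). Our boundary estimate adapts the usual vector-field proof of trace inequalities.

### 1.3 This Work's Contribution

1. For any continuous $g$ and any convex body, reflected cyclic SA has the same limiting ODE as projected SA (Theorem 1). Stopping at the boundary instead of reflecting can fail (Proposition 1).
2. We prove finite-time bounds with polynomial dependence on the dimension and the geometry (Theorem 2). They give the optimal unconstrained orders (Corollary 1). Nonsmooth convex losses are also covered (Theorem 3).
3. A batched version has exactly the limiting covariance of averaged projected SA (Theorem 4). Per measurement, its asymptotic relative efficiency is one.

To our knowledge, these are the first optimal-rate and efficiency results for feasible single-coordinate SA under general coupled constraints.

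### 1.4 Overview of Contents

Section 2 defines the algorithm, and Section 3 analyzes one sweep. Sections 4, 5, and 6 treat convergence, rates, and efficiency. Section 7 lists what remains open.

## 2 Reflected Cyclic SA

Choose deterministic gains $a_k>0$ and measurement bounds $B_k$, and put
$$\varepsilon_k=1/B_k,\qquad h_k=a_kB_k,\qquad T_k=a_kB_k^2 .$$
Thus $a_k=\varepsilon_kh_k=\varepsilon_k^2T_k$ and $h_k^2=a_kT_k$.

**Algorithm 1 (reflected cyclic SA, or RCSA).** In sweep $k\ge1$, set $X_{k,0}=\theta_k$. For $j=1,\dots,p$:

1. Obtain a measurement $Y_{k,j}\in[-B_k,B_k]$ of $g_j(X_{k,j-1})$.
2. Draw a sign $v\in\{-1,1\}$ with conditional mean $-Y_{k,j}/B_k$.
3. Travel along coordinate $j$, starting in direction $v$ and reversing direction at $\partial K$. The total distance is an independent exponential variable with mean $h_k$. Call the endpoint $X_{k,j}$.

Then set $\theta_{k+1}=X_{k,p}$.

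Without reflection, the mean step is the usual $-a_kY_{k,j}$. We impose the following conditions throughout.

- **A0.** $K$ is compact and convex, has diameter at most $D$, and contains the ball of radius $r$ about a point $x^\circ$. The initial point $\theta_1$ has a bounded density on $K$.
- **A1.** $g$ is measurable, and $E[Y_{k,j}\mid\text{past}]=g_j(X_{k,j-1})+b_{k,j}$. Here $|b_{k,j}|\le\beta_k$ for deterministic $\beta_k$, and $\sup|g|+\beta_k\le G$ for some $G\ge1$.
- **A2.** $B_k\ge2G$ and $h_k\le r/2$.

A small uniform perturbation of an interior point gives the density required in A0.

We normalize Lebesgue measure so that $K$ has measure one. For a density $\rho$, or a random vector with that density, write $\operatorname{Ent}=\int\rho\log\rho\ge0$. The letter $C$ denotes constants bounded by a fixed polynomial in $p,D,1/r,G$, and in $\Lambda,\mu,1/\mu$ once these are introduced. Constants in $O(\cdot)$ may depend on all fixed data.

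## 3 Analyzing the RCSA Recursion

Fix a sweep and omit $k$. Let $\rho_j$ be the density of $X_j$, and write
$$E_jf=Ef(X_j),\qquad \bar Ef=\max_{0\le j\le p}E_jf .$$
Let $v_j$ and $v_j^+$ be the directions at the beginning and end of move $j$. Define
$$\gamma_j(x)=-E[v_j\mid X_{j-1}=x],\qquad m_j(x)=E[v_j^+\mid X_j=x].$$
By A1 and A2, $|\gamma_j-\varepsilon g_j|\le\varepsilon\beta$ and $|\gamma_j|\le\varepsilon G\le1/2$.

For a chord $I$ of $K$ parallel to coordinate $j$, glue the two copies in $I\times\{-1,1\}$ at their endpoints. The result is a circle, and a move rotates it by an exponential distance. The new density on the circle is a convolution of the old one, so all densities remain bounded.

**Lemma 1.** Let $\varphi,\psi$ be Lipschitz on $K$, with $\psi=0$ on $\partial K$. Given the past, both
$$\varphi(X_j)-\varphi(X_{j-1})-hv_j^+\partial_j\varphi(X_j)
\quad\text{and}\quad
v_j^+\psi(X_j)-v_j\psi(X_{j-1})-h\partial_j\psi(X_j)$$
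have mean zero. In particular,
$$hE_j\partial_j\psi=E_j[m_j\psi]+E_{j-1}[\gamma_j\psi].\tag{2}$$

*Proof.* If $f$ is Lipschitz and $\tau$ is exponential with mean $h$, integration by parts gives $E[f(s+\tau)-f(s)-hf'(s+\tau)]=0$. The functions $\varphi(x)$ and $v\psi(x)$ are Lipschitz on the circle, with derivatives $v\partial_j\varphi$ and $\partial_j\psi$. ∎

The next lemma shows that, unless a sweep dissipates entropy, its intermediate laws are close and its arrival directions are nearly fair.

**Lemma 2.** Let $U$ be $G$-Lipschitz on $K$, and put $\mathcal S(\rho)=\operatorname{Ent}(\rho)+T^{-1}\int U\rho$. The quantity
$$\eta^2:=2p\Big[\mathcal S(\rho_0)-\mathcal S(\rho_p)+\frac43\sum_jE_{j-1}(\gamma_j-\varepsilon\partial_jU)^2\Big]\tag{3}$$
is nonnegative. For all $i,j$ and all bounded measurable $f$,
$$\sum_l(E_lm_l^2)^{1/2}\le\eta,\qquad |E_if-E_jf|\le2\eta\,(\bar Ef^2)^{1/2}.\tag{4}$$

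*Proof.* Consider move $j$ on a chord carrying positive mass. Write $\rho=\rho_{j-1}$, $\rho^+=\rho_j$, $\gamma=\gamma_j$, $m=m_j$, $\pi=e^{-U/T}$, and $\gamma^\circ=\varepsilon\partial_jU$. The densities of position and direction before and after the move are
$$w_\pm=\tfrac12\rho(1\mp\gamma),\qquad u_\pm=\tfrac12\rho^+(1\pm m).$$
By the convolution formula, $u_\pm$ are Lipschitz and bounded away from zero, and $\pm hu_\pm'+u_\pm=w_\pm$. Also $u_+=u_-$ at both endpoints.

Let $\kappa(s,t)$ be the relative entropy between random signs with means $s$ and $t$. Put $\Phi(s,t)=s\log(s/t)-s+t$. We claim that, on the chord,
$$\int\rho\Big[\log\frac\rho\pi+\kappa(\gamma,\gamma^\circ)\Big]
=\int\rho^+\Big[\log\frac{\rho^+}\pi+\kappa(m,0)\Big]
+\sum_\pm\int\Phi\big(w_\pm,(1\mp\gamma^\circ)u_\pm\big).\tag{5}$$
The first two integrands are $\sum_\pm w_\pm\log\frac{2w_\pm}{(1\mp\gamma^\circ)\pi}$ and $\sum_\pm u_\pm\log\frac{2u_\pm}{\pi}$. Hence the left side minus the right side is
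$$\sum_\pm\int\pm hu_\pm'\big(\log(2u_\pm)+1\big)
+\varepsilon\int(u_+-u_-)'U+\int\gamma^\circ(u_+-u_-).$$
The first sum vanishes by the endpoint condition. The other two terms cancel after integration by parts. This proves (5).

Integrate (5) over all chords. Let $\Delta_j$ be the resulting $\Phi$ term, and put $d_j=\Delta_j+\frac12E_jm_j^2$. Since $\kappa(m,0)\ge m^2/2$ and $\kappa(s,t)\le(s-t)^2/(1-t^2)$, we have $2p\sum_jd_j\le\eta^2$.

Next, $\Phi(s,t)\ge(\sqrt s-\sqrt t)^2$. The reverse triangle inequality in $\mathbb R^2$ therefore gives
$$\big\|\sqrt\rho-\sqrt{\rho^+(1-\gamma^\circ m)}\big\|_2^2\le\Delta_j .$$
As $|\gamma^\circ|\le1/2$, it follows that
$$\|\sqrt{\rho_{j-1}}-\sqrt{\rho_j}\|_2\le\sqrt{\Delta_j}+\tfrac12(E_jm_j^2)^{1/2}\le\sqrt{2d_j}.$$
Also $(E_jm_j^2)^{1/2}\le\sqrt{2d_j}$ and $\sum_j\sqrt{2d_j}\le\eta$. This proves the first part of (4) and shows that $\|\sqrt{\rho_i}-\sqrt{\rho_j}\|_2\le\eta$. The second part follows from Cauchy–Schwarz. ∎

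Now define
$$\delta(x)=\operatorname{dist}(x,\partial K),\qquad A=\{\delta<h\},\qquad\chi=\min(\delta/h,1).$$
The function $\delta$ is concave and 1-Lipschitz on $K$. Thus, for almost every $x\in A$ and every $y\in K$,
$$\langle\nabla\delta(x),x-y\rangle\le h,\qquad
\langle\nabla\delta(x),x^\circ-x\rangle\ge r/2.\tag{6}$$
These inequalities concern sums over all coordinates, although each move involves only one. Estimate (4) lets us evaluate the $p$ terms under a common law and add them.

**Lemma 3.** For every nonnegative Lipschitz $f$,
$$\bar E[f1_A]\le C\big(h\operatorname{Lip}(f)+(h+\varepsilon)\bar Ef+\eta(\bar Ef^2)^{1/2}\big).$$

*Proof.* Put $\psi=f\chi\,(x_j^\circ-x_j)$ and $q_j=f1_A(x_j^\circ-x_j)\partial_j\delta$. Then
$$h\partial_j\psi=q_j+h\chi\big((x_j^\circ-x_j)\partial_jf-f\big).$$
By (2) and (4),
$$\sum_jE_jq_j\le ph\big(D\operatorname{Lip}(f)+\bar Ef\big)+D\eta(\bar Ef^2)^{1/2}+pDG\varepsilon\bar Ef .$$
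Since $|q_j|\le Df$, replacing every $E_j$ by a fixed $E_i$ costs at most $2pD\eta(\bar Ef^2)^{1/2}$. Finally, $\sum_jq_j\ge(r/2)f1_A$ by (6). ∎

We record one more consequence of Lemma 1. For $y\in K$, take $\varphi(x)=\frac12|x-y|^2$, $\tilde x_j=x_j-y_j$, and $\psi=\chi\tilde x_j$. Combining the two statements of the lemma gives
$$\begin{aligned}
\varphi(X_j)-\varphi(X_{j-1})={}&-a\big(g_j(X_{j-1})+b_j\big)(\chi\tilde x_j)(X_{j-1})+h^2\chi(X_j)\\
&+h(1_A\tilde x_j\partial_j\delta)(X_j)+hv_j^+\big((1-\chi)\tilde x_j\big)(X_j)+M_j .
\end{aligned}\tag{7}$$
Here $M_j$ is a martingale difference with $EM_j^2\le Ch^2$. Every term on the right is affine in $y$.

## 4 Convergence of RCSA

### 4.1 A Convergence Theorem

The following lemma controls the boundary terms in (7) along a sample path.

**Lemma 4.** Number the $N=pn$ moves in sweeps $n\le k<2n$ consecutively. Let $Z_0$ be the starting position, and let $Z_i,v_i^+$ be the position and direction after move $i$. Let $f_i$ be deterministic, bounded, and measurable. Put either $\zeta_i=v_i^+f_i(Z_i)$ or $\zeta_i=f_i(Z_i)-f_i(Z_{i-1})$, and put $V_i=f_i(Z_{i-1})^2+f_i(Z_i)^2$. Then
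$$E\max_{l\le N}\Big|\sum_{i\le l}\zeta_i\Big|\le2\Big[(\mathcal K_n+\log2N)\sum_iEV_i\Big]^{1/2},
\qquad\mathcal K_n=\operatorname{Ent}(\theta_1)+pG^2\sum_{k<2n}\varepsilon_k^2 .$$

*Proof.* Let $P^\circ$ be the law under which $\theta_1$ is uniform and all signs are independent and fair. Consider the initial point, signs, and distances before sweep $2n$. By the chain rule, their actual law has relative entropy at most $\mathcal K_n$ with respect to $P^\circ$.

Under $P^\circ$, $Z_i$ is uniform and $v_i^+$ is an independent fair sign. The transition operator $R$ of a move is self-adjoint on $L^2(K)$, with $0\le R\le I$. Indeed, on each circle it has Fourier multipliers $(1+h^2\omega^2)^{-1}$.

For real $\lambda$, define
$$R_iw(x)=E^\circ\big[e^{\lambda\zeta_i-\lambda^2V_i}w(Z_i)\mid Z_{i-1}=x\big].$$
We show that $\|R_i\|\le1$, using $\cosh(2\lambda f_i)e^{-2\lambda^2f_i^2}\le1$. For the first kind of $\zeta_i$, Jensen's inequality gives
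$$\|R_iw\|_2^2\le\int\cosh(2\lambda f_i)e^{-2\lambda^2f_i^2}w^2\le\|w\|_2^2.$$
For the second kind, put $\tilde u=ue^{-\lambda f_i-\lambda^2f_i^2}$ and $\tilde w=we^{\lambda f_i-\lambda^2f_i^2}$. Polarization, $0\le R\le I$, and Cauchy–Schwarz give
$$\langle u,R_iw\rangle=\langle\tilde u,R\tilde w\rangle\le\tfrac14\|\tilde u+\tilde w\|_2^2\le\tfrac12(\|u\|_2^2+\|w\|_2^2).$$

Thus $E^\circ\exp\sum_{i\le l}(\lambda\zeta_i-\lambda^2V_i)=\langle1,R_1\cdots R_l1\rangle\le1$. Sum this over $l$ and over both signs of $\lambda$. The entropy inequality $E\Xi\le\operatorname{KL}(P\|P^\circ)+\log E^\circ e^\Xi$ then yields, for $\lambda>0$,
$$\lambda E\max_l\Big|\sum_{i\le l}\zeta_i\Big|-\lambda^2\sum_iEV_i\le\mathcal K_n+\log2N .$$
Optimize over $\lambda$. ∎

Let $t_n=\sum_{k<n}a_k$, and let $\theta(t)$ interpolate the points $\theta(t_n)=\theta_n$ linearly. Write $N_K(x)$ for the outward normal cone.

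- **A3.** $g$ is continuous and $\beta_k\to0$. Moreover, $a_k\asymp k^{-\alpha}$ and $B_k\asymp k^\nu$, where $\alpha\le1$, $\alpha-\nu>1/2$, and $\alpha+\nu/2>1$.

**Theorem 1.** Assume A0–A3. With probability one, every sequence of shifts $\theta(s_i+\cdot)$ with $s_i\to\infty$ has a subsequence converging uniformly on compact intervals to a Lipschitz solution of
$$\dot x\in-g(x)-N_K(x).\tag{8}$$
Suppose also that $g=\nabla L$ with $L\in C^1$, and that the set of values of $L$ at solutions of (1) has empty interior. Then, with probability one, $L(\theta_k)$ converges and every limit point of $\theta_k$ solves (1).

*Proof.* **Step 1: the boundary terms.** A3 implies $0<\nu<1/2$, $h_k=O(\varepsilon_k)$, and $\sum h_k^2<\infty$. Take $U=0$ in Lemma 2. Both $\sum_{k<2n}\eta_k^2$ and $\mathcal K_n+\log(2pn)$ are $O(n\varepsilon_n^2)$. Lemma 3 with $f=1$ therefore gives
$$\sum_{n\le k<2n}\ \sum_{j=0}^pP(X_{k,j}\in A_k)=O(n\varepsilon_n).$$
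If $|f_i|\le Ch_k1_{A_k}$ in sweep $k$, the bound in Lemma 4 is $O(na_n\sqrt{\varepsilon_n})$. This is summable over $n=1,2,4,\dots$. Hence both kinds of series $\sum\zeta_i$ converge almost surely. Likewise, $\sum_{k,j}a_k1_{A_k}(X_{k,j})<\infty$ almost surely.

**Step 2: a pathwise inequality.** Sum (7) over moves. The martingale terms and the $h^2$ terms form convergent series. So do the terms containing $v_j^+$, by Step 1.

In the term $h_k(1_{A_k}\tilde x_j\partial_j\delta)(X_{k,j})$, replace $X_{k,j}$ by $\theta_k$. The difference is a sum of increments of the second kind in Lemma 4, so it too forms a convergent series. After this replacement, the sum over $j$ is at most $h_k^2$, by (6). These convergent series are affine in $y$, so they converge uniformly over $y\in K$.

Move lengths tend to zero almost surely, and $g$ is uniformly continuous. The first terms in (7) therefore sum to
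$$-a_k\langle g(\theta_k),\theta_k-y\rangle+O\Big(a_k\sum_j1_{A_k}(X_{k,j-1})\Big)+o(a_k).$$
Consequently, as $n\to\infty$,
$$\tfrac12|\theta_m-y|^2-\tfrac12|\theta_n-y|^2+\sum_{k=n}^{m-1}a_k\langle g(\theta_k),\theta_k-y\rangle\le o(1),$$
uniformly over $y\in K$ and over $m\ge n$ with $t_m-t_n$ bounded.

**Step 3: the limit.** Taking $y=\theta_n$ gives $|\theta_m-\theta_n|^2\le2GD(t_m-t_n)+o(1)$. The Arzelà–Ascoli argument provides subsequential limits. Each satisfies
$$\tfrac12|x(t)-y|^2-\tfrac12|x(s)-y|^2+\int_s^t\langle g(x(u)),x(u)-y\rangle\,du\le0 .$$
Taking $y=x(s)$ and maximizing over the endpoint gives $\max_{[s,t]}|x-x(s)|\le2G(t-s)$. Thus $x$ is Lipschitz. Differentiation gives $\langle\dot x+g(x),x-y\rangle\le0$ for all $y\in K$, which is (8).

**Step 4: gradient fields.** At almost every time, $\dot x$ is orthogonal to $N_K(x)$, because $x$ remains in $K$ on both sides of that time. Hence $\frac d{dt}L(x)=-|\dot x|^2$.

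If $L(\theta(t))$ does not converge, choose $c<c'$ strictly between its lower and upper limits, with $c$ not the value at a solution of (1). There are arbitrarily late intervals on which it starts at $c$, stays at least $c$, and ends at $c'$. A limit of the corresponding shifts satisfies $L(x(t))\ge c=L(x(0))$ for small $t$. It is therefore initially constant, so $x(0)$ solves (1), a contradiction.

Thus $L(\theta_k)$ converges. Every limiting path has constant loss, and so is a stationary solution of (8). ∎

### 4.2 On the Convergence Conditions

*Condition A3.* One may take $\alpha=1$ and any $\nu\in(0,1/2)$. Unbiased measurements with bounded conditional second moments are allowed, since truncating them at $B_k$ adds bias $O(1/B_k)$.

*Unequal gains.* Agent $j$ may use $s_j^2a_k$ and $B_k/s_j$ for any fixed $s_j>0$. Rescaling its coordinate by $s_j$ reduces this to Algorithm 1 and preserves the solutions of (1).

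*Reflection.* Noise alone does not remove the obstruction. The natural alternative to reflecting is to project each move onto its feasible interval.

**Proposition 1.** Let $K=\{x\in\mathbb R_+^2:x_1+4x_2\le4\}$ and $L(x)=-x_1-3x_2$, whose minimizer is $(4,0)$. Use exact gradients and gains satisfying A2 and A3, with $h_{k+1}/h_k\to1$. If moves stop at $\partial K$ instead of reflecting, then $P(\theta_k\to(4,0))=0$.

*Proof.* Let $I_{k,j}$ indicate that move $j$ has positive direction and is stopped by the hypotenuse. Given this event, the distance lost is exponential with mean $h_k$. All martingale errors below converge, because $\sum h_k^2<\infty$.

On the event of convergence to $(4,0)$, the side $x_1=0$ is hit finitely often. Therefore
$$\theta_{n,1}=\sum_{k<n}(a_k-h_kI_{k,1})+O(1),\qquad
\theta_{n,2}\ge\sum_{k<n}(3a_k-h_kI_{k,2})+O(1).$$
If $I_{k,2}=1$, the next move starts on the hypotenuse, and $I_{k+1,1}=1$ with conditional probability at least $1/2$. Hence $\sum_{k<n}h_kI_{k,1}\ge\frac25\sum_{k<n}h_kI_{k,2}-O(1)$. It follows that
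$$\theta_{n,1}-\tfrac25\theta_{n,2}\le-\tfrac15\sum_{k<n}a_k+O(1)\to-\infty,$$
which is impossible in $K$. ∎

## 5 Rate of Convergence of RCSA

At a boundary solution, $g(\theta^*)$ need not vanish, so entropy relative to the uniform law is too crude for sharp rates. We now choose $U$ in Lemma 2 to cancel this force.

### 5.1 A Finite-Time Theorem

- **R0.** There are $\theta^*\in K$, $\mu>0$, $\Lambda\ge0$, and a $G$-Lipschitz function $U\ge0$ with $U(\theta^*)=0$ such that, almost everywhere,
$$|g-\nabla U|\le\Lambda|x-\theta^*|,\qquad
\langle g(x),x-\theta^*\rangle\ge W(x):=\tfrac12U(x)+\mu|x-\theta^*|^2 .$$
- **R1.** $a_k=a_*/(k+k_0)$ with $a_*\ge4/\mu$ and $k_0\ge0$. The sequence $B_k$ is nondecreasing, and $\beta_k^2\le T_k$.

Condition R0 covers two main cases. If $g$ is $\Lambda$-Lipschitz and $\mu$-strongly monotone, let $\theta^*$ solve (1) and take $U(x)=\langle g(\theta^*),x-\theta^*\rangle$. If $L$ is convex and Lipschitz with $L(x)-L(\theta^*)\ge2\mu|x-\theta^*|^2$, take $U=L-L(\theta^*)$ and $\Lambda=0$. The second case needs no smoothness. It includes every linear program with a unique solution over a full-dimensional polytope, and hence the triangle of Section 1.1.

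**Theorem 2.** Assume A0–A2, R0, and R1. Put $\ell_n=1/T_1+\sum_{k\le n}a_k$. There is a threshold $B_*$, polynomially bounded in the same quantities as $C$, such that $B_1\ge B_*$ implies, for every $n$,
$$\frac{E|\theta_{n+1}-\theta^*|^2}{T_n}+\sum_{k\le n}\varepsilon_k^2EW(\theta_k)\le C\big(\operatorname{Ent}(\theta_1)+\ell_n\big),\tag{9}$$
$$\operatorname{Ent}(\theta_{n+1})\le\operatorname{Ent}(\theta_1)+C\ell_n.\tag{10}$$
If $B_k\asymp k^\nu$ with $0<\nu<1/2$, then $E|\theta_n-\theta^*|^2=O(T_n)$, whether or not $B_1\ge B_*$.

*Proof.* Translate so that $\theta^*=0$. Write $V_k=\frac12E|\theta_k|^2$ and $W_k=EW(\theta_k)$.

**Step 1: one sweep.** Put $Q=T+\bar EW+\eta^2/\varepsilon^2$, so that $\eta\le\varepsilon\sqrt Q$. Both $W$ and its Lipschitz constant are at most $C$. Since $h=\varepsilon T$, Lemma 3 gives
$$\bar E[W1_A]\le C\varepsilon Q.\tag{11}$$
By (4), $\bar EW\le E_0W+C\eta(\bar EW)^{1/2}$, and hence
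$$\bar EW\le2E_0W+C\eta^2.\tag{12}$$

Take expectations in (7) with $y=0$, and sum over $j$. The $h^2$ terms contribute at most $paT$. By (4), (6), and (11), the two boundary terms contribute at most
$$h^2+Ch\eta\big(\bar E[|x|^21_A]\big)^{1/2}\le aT+Ca\sqrt\varepsilon\,Q .$$
By (4), R0, and (11), the terms containing $g$ contribute at most
$$-aE_0[\chi\langle g,x\rangle]+Ca\eta(\bar E|x|^2)^{1/2}\le-aE_0W+Ca\varepsilon Q .$$
Coordinate $j$ is unchanged before move $j$, so the bias contributes at most
$$a\beta\,(pE_0W/\mu)^{1/2}\le\tfrac14aE_0W+CaT .$$
Now use (12) and $a/\varepsilon^2=T$. For sufficiently large $B_*$ we obtain
$$V_{k+1}-V_k\le-\tfrac12a_kW_k+CT_k\big(a_k+\sqrt{\varepsilon_k}\,\eta_k^2\big).\tag{13}$$

By R0, R1, and (12), the last term in (3) is at most $C\varepsilon^2(E_0W+\eta^2+T)$. Absorbing its $\eta^2$ part gives
$$\eta_k^2\le4p\Big[\operatorname{Ent}(\theta_k)-\operatorname{Ent}(\theta_{k+1})+\frac{EU(\theta_k)-EU(\theta_{k+1})}{T_k}\Big]+C(\varepsilon_k^2W_k+a_k).\tag{14}$$

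**Step 2: summation.** Condition R1 implies
$$T_k^{-1}-T_{k-1}^{-1}\le\varepsilon_k^2/a_*\le\mu\varepsilon_k^2/4 .$$
Also $V_k\le W_k/(2\mu)$ and $0\le EU(\theta_k)\le2W_k$. Divide (13) by $T_k$, and sum both inequalities by parts. This yields
$$\frac{V_{n+1}}{T_n}+\frac38\sum_{k\le n}\varepsilon_k^2W_k\le C\ell_n+C\sqrt{\varepsilon_1}\sum_{k\le n}\eta_k^2,\tag{15}$$
$$4p\operatorname{Ent}(\theta_{n+1})+\sum_{k\le n}\eta_k^2\le4p\operatorname{Ent}(\theta_1)+C\ell_n+C\sum_{k\le n}\varepsilon_k^2W_k .$$
Substitute (15) into the second inequality. Increasing $B_*$ once more gives
$$4p\operatorname{Ent}(\theta_{n+1})+\frac12\sum_{k\le n}\eta_k^2\le4p\operatorname{Ent}(\theta_1)+C\ell_n.\tag{16}$$
This proves (10), and (15) then proves (9).

**Step 3: growing $B_k$.** Discard finitely many sweeps so that $B_k\ge B_*$ and $\mu a_k\le1$. The new initial density is still bounded. By (16), $\sum_{k\le n}\eta_k^2=O(\log n)$. Summing over dyadic ranges shows that $\sum_k\sqrt{\varepsilon_k}\eta_k^2<\infty$. Since $T_k/T_{k+1}\le1+\mu a_k/4$, (13) implies
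$$\frac{V_{k+1}}{T_{k+1}}\le\Big(1-\frac34\mu a_k\Big)\frac{V_k}{T_k}+C\big(a_k+\sqrt{\varepsilon_k}\eta_k^2\big).$$
Hence $V_k/T_k$ is bounded. ∎

### 5.2 Two Special Cases

**Corollary 1.** Assume A0 and R0, and use the gains of R1 with $k_0$ large enough for A2.

(i) With bounded unbiased measurements and a sufficiently large constant $B_k$,
$$\sum_{k\le n}E\big[U(\theta_k)+|\theta_k-\theta^*|^2\big]=O(\log n),\qquad E|\theta_n-\theta^*|^2=O\Big(\frac{\log n}n\Big).$$

(ii) Let $g=\nabla L$, and suppose that $L$ can be measured on a neighborhood of $K$ with bounded, conditionally mean-zero noise. Central differences give $E|\theta_n-\theta^*|^2=O(n^{-1/2})$ if $\nabla L$ is Lipschitz there, and $O(n^{-2/3})$ if $\nabla^2L$ is Lipschitz there.

*Proof.* Part (i) is (9). For (ii), use widths $c_k=(k+k_0)^{-1/4}$ and $c_k=(k+k_0)^{-1/6}$, respectively, and take $B_k=B/c_k$. The biases are $O(c_k)$ and $O(c_k^2)$. For large $B$, the difference quotients lie in $[-B_k,B_k]$ and $\beta_k^2\le T_k$. Apply the last assertion of Theorem 2. ∎

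The cumulative order $\log n$ is optimal for strongly convex losses (Hazan and Kale 2014). Both orders in (ii) are optimal as well (Polyak and Tsybakov 1990). These lower bounds do not restrict the algorithm to cyclic moves.

### 5.3 General Convex Losses

**Theorem 3.** Assume A0–A2. Let $L$ be convex and $G$-Lipschitz, let $g=\nabla L$ almost everywhere, and let $\beta_k=0$. Take $a_k=a_*/\sqrt{k+k_0}$ and a sufficiently large constant $B_k=B$. Then
$$EL\Big(\frac1n\sum_{k\le n}\theta_k\Big)-\min_KL=O\Big(\sqrt{\frac{\log n}n}\Big).$$

*Proof.* Place a minimizer at $0$. Put $U=L-L(0)$ and $U_k=EU(\theta_k)$. Sum (2) over $j$ with $\psi=\chi x_j$. By (4), (6), and convexity,
$$\varepsilon E_0[\chi U]\le\varepsilon E_0[\chi\langle g,x\rangle]\le(p+1)h+C\eta .$$
Lemma 3 and (4) give $E_0[U1_A]\le C(h+\varepsilon E_0U+\eta)$. For large $B$, these inequalities imply $U_k\le C(T_k+B\eta_k)$.

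The last term in (3) now vanishes. Put $H_n=\sum_{k\le n}\eta_k^2$. Summation by parts and Cauchy–Schwarz give
$$H_n\le O(1)+O\Big(\sum_{k\le n}k^{-1/2}U_k\Big)\le O(\log n)+O\big(\sqrt{H_n\log n}\big).$$
Thus $H_n=O(\log n)$, and hence $\sum_{k\le n}U_k^2=O(\log n)$. Jensen's inequality and Cauchy–Schwarz finish the proof. ∎

## 6 Asymptotic Normality and Efficiency

### 6.1 Cost of Implementation

Hernández Cuevas (2017) stresses that relative efficiency depends on how cost is counted. We count measurements and report moves separately. The random signs in RCSA add variance, which further moves can remove without further measurements. Theorem 2 shows that few such moves are needed.

- **E0.** $g$ is $\Lambda$-Lipschitz and $\mu$-strongly monotone on $K$, with $|g|\le G$. It is $C^2$ near the solution $\theta^*$ of (1), where its Jacobian is $J$.
- **E1.** Near $\theta^*$, $K=\{c_1\le0,\dots,c_l\le0\}$, where $l=0$ is allowed. The $c_i$ are convex and $C^3$, vanish at $\theta^*$, and have linearly independent gradients there. Moreover, $g(\theta^*)+\sum_i\lambda_i\nabla c_i(\theta^*)=0$ with all $\lambda_i>0$.
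- **E2.** One measurement by each agent at $x$ forms the vector $g(x)+\xi$. Given the past, $\xi$ has mean zero, uniformly bounded fourth moment, and covariance $\Sigma(x)$. The function $\Sigma$ is continuous at $\theta^*$.

Let $P_0$ be the orthogonal projection onto $\{u:\langle\nabla c_i(\theta^*),u\rangle=0\text{ for all }i\}$. Put
$$H=\sum_i\lambda_i\nabla^2c_i(\theta^*),\qquad S=\big[P_0(J+H)P_0\big]^\dagger,\qquad s=\mu/\Lambda^2 .$$

**Algorithm 2 (batched RCSA).** Start from $x_1$ with a bounded density on $K$. In stage $i$, let $N_i=\lceil e^{\sqrt i}\rceil$.

1. Agent $j$ averages $N_i$ measurements of $g_j(x_i)$ and truncates the average to $[-2G,2G]$. Call the result $\bar g_{i,j}$.
2. It rounds $x_{i,j}-s\bar g_{i,j}$ to the nearest multiple of $1/N_i$, obtaining a private target $z_{i,j}$.
3. Starting from $x_i$, the agents run $i^3N_i$ sweeps of Algorithm 1 for the field $x\mapsto x-z_i$. They use $a_k=8/(k+k_0)$ and $B_k=B$. The endpoint is $x_{i+1}$.

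Each agent evaluates its component of $x-z_i$ exactly, without a measurement. These fields are bounded uniformly in $i$ and satisfy R0 with $\mu=1/2$. We fix $B$ and $k_0$ so that Theorem 2 applies to all of them.

After $m$ stages, each agent has made $n=\sum_{i\le m}N_i$ measurements. The estimate is $\bar\theta_n=n^{-1}\sum_{i\le m}N_ix_i$. It is feasible, and each agent computes its own coordinate.

### 6.2 The Limiting Distribution

**Theorem 4.** Assume A0 and E0–E2. Algorithm 2 uses $O(n\log^6n)$ sweeps, and as $m\to\infty$,
$$\sqrt n\,(\bar\theta_n-\theta^*)\xrightarrow{\ \rm dist\ }\mathcal N\big(0,S\Sigma(\theta^*)S^\top\big),\qquad
nE|\bar\theta_n-\theta^*|^2\to\operatorname{trace}\big(S\Sigma(\theta^*)S^\top\big).$$

*Proof.* We have $n\asymp\sqrt mN_m$ and $\log n\asymp\sqrt m$. The number of sweeps is at most $m^3n=O(n\log^6n)$.

**Step 1: accuracy of a stage.** Let $\Pi$ be Euclidean projection onto $K$. The solution of (1) for the field $x-z_i$ is $\Pi(z_i)$.

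The target $z_i$ takes $O(N_i^p)$ values, so its Shannon entropy is $O(\sqrt i)$. Conditioning on $z_i$ leaves $x_i$ with a bounded density. On average it increases $\operatorname{Ent}(x_i)$ by the mutual information of $x_i$ and $z_i$, which is $O(\sqrt i)$.

Apply (10) conditionally on $z_i$. By convexity of $\operatorname{Ent}$,
$$\operatorname{Ent}(x_{i+1})\le\operatorname{Ent}(x_i)+O(\sqrt i).$$
Thus $\operatorname{Ent}(x_i)=O(i^{3/2})$. Applying (9) in the same way gives
$$E|x_{i+1}-\Pi(z_i)|^2=O(\sigma_i^2),\qquad\sigma_i:=i^{-3/4}N_i^{-1/2}.$$

Let $\bar\xi_i$ be the average noise in stage $i$, and let $\|\cdot\|_q$ now denote the $L^q$ norm of a random vector. Burkholder's inequality gives $\|\bar\xi_i\|_4=O(N_i^{-1/2})$. Truncation changes the average by at most $|\bar\xi_i|^2/G$, and rounding changes the target by $O(1/N_i)$. Therefore
$$x_{i+1}=\Pi\big(x_i-sg(x_i)-s\bar\xi_i\big)+\omega_i,\qquad\|\omega_i\|_2=O(\sigma_i).\tag{17}$$
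Since $|\omega_i|\le D$, we also have $\|\omega_i\|_4^2=O(\sigma_i)$.

**Step 2: linearization.** The map $x\mapsto x-sg(x)$ contracts distances by $q=(1-\mu^2/\Lambda^2)^{1/2}<1$. Moreover, $\theta^*=\Pi(z^*)$, where $z^*=\theta^*-sg(\theta^*)$. With $d_i=x_i-\theta^*$, (17) gives
$$|d_{i+1}|\le q|d_i|+s|\bar\xi_i|+|\omega_i| .$$
Because $N_{i+1}/N_i\to1$, it follows that $\|d_i\|_2=O(N_i^{-1/2})$ and $\|d_i\|_4^2=O(\sigma_i)$.

Apply the implicit function theorem to the equations
$$x-z+\sum_i\lambda_i'\nabla c_i(x)=0,\qquad c_i(x)=0\quad(1\le i\le l)$$
at $(x,\lambda',z)=(\theta^*,s\lambda,z^*)$. Their Jacobian in $(x,\lambda')$ is nonsingular by E1. The multipliers stay positive, so the local solution is $\Pi(z)$. Thus
$$\Pi(z^*+u)=\theta^*+Pu+O(|u|^2),$$
where $Pu$ is the unique vector in the range of $P_0$ satisfying $P_0[(I+sH)Pu-u]=0$. The expansion holds for all $u$, since $\Pi$ is Lipschitz. Also $\|P\|\le1$ and $\|I-sJ\|\le q$. Equation (17) becomes
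$$d_{i+1}=P(I-sJ)d_i-sP\bar\xi_i+r_i,\qquad\|r_i\|_2=O(\sigma_i).\tag{18}$$

**Step 3: averaging.** We have $\sum_{i\le m}N_i\sigma_i=O(\sqrt{N_m})$. In addition,
$$\sum_{i\le m}N_i(d_{i+1}-d_i)=N_md_{m+1}-N_1d_1-\sum_{i=2}^m(N_i-N_{i-1})d_i$$
has $L^2$ norm $O(\sqrt{N_m})=o(\sqrt n)$.

The matrix $I-P(I-sJ)$ is invertible. By the description of $P$, the equation $d=P[(I-sJ)d+su]$ is equivalent to $d=P_0d$ together with $P_0[(J+H)d-u]=0$. Hence $s[I-P(I-sJ)]^{-1}P=S$. Multiplying (18) by $N_i$ and summing now gives
$$\sqrt n\,(\bar\theta_n-\theta^*)=-\frac S{\sqrt n}\sum_{i\le m}N_i\bar\xi_i+o_{L^2}(1).$$
The sum consists of $n$ martingale differences with bounded fourth moments. Their average conditional covariance converges in $L^1$ to $\Sigma(\theta^*)$. The martingale central limit theorem gives the distributional limit, and orthogonality gives the limit of the mean squared error. ∎

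### 6.3 Relative Efficiency

The covariance in Theorem 4 is that of averaged, non-cyclic projected SA with the same measurement vectors (Davis et al. 2024). When those vectors are sample gradients of a smooth stochastic loss, it is the local asymptotic minimax covariance of Duchi and Ruan (2021). In that setting, a central planner who knows $K$ and sees every sample has no first-order advantage over the agents.

## 7 Concluding Remarks and Future Work

Reflection gives feasible cyclic SA the limiting dynamics of projected SA, its optimal orders of error, and, after batching, its limiting covariance.

Several limitations remain. The last-iterate bound in Corollary 1(i) has an extra factor $\log n$, and Theorem 3 has an extra factor $\sqrt{\log n}$. We have not optimized the polynomial $B_*$. The set $K$ must have an interior, and the finite differences in Corollary 1(ii) may be evaluated slightly outside it. Finally, we do not know whether a comparably simple rule attains exact efficiency with a bounded number of moves per measurement.
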